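\documentclass[preprint,amsmath,amssymb]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Inference of hopping preferences of a lattice walk with hidden kinetics: the necessary cumulants and the optimal track length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Covariance-based estimators recover the hopping rates of a lattice walk from blurred and noisy tracks, provided that the dwell times are exponential. If the walker has hidden chemical states, the estimates can be wrong however long the track. Here, we assume that successive hop directions are independent with a biased law, and leave their timing to an unknown kinetic scheme that may couple dwell times to directions. We show that the direction probabilities solve a linear system built from the long-time cumulants of the displacement, and we determine the order $r$ of the cumulants that is needed. On a one-dimensional lattice no finite order suffices. For the eight neighbours in two dimensions, $r=7$ generically and $r=8$ in the worst case, which includes every walk with left--right symmetry. In dimension $d\geq3$, generically $r=2d$. We then prove that the minimax mean square error from a track of duration $T$ is of order $\min(1,m^{r-1}/T)$, where $m\geq\log T$ is the time resolution set by the frame interval and the localization error. A covariance-based estimator attains this rate without knowledge of the kinetic scheme, the shutter or the error distribution.
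\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The cumulants of the displacement of a hopping particle carry information about its hops even when no single hop is resolved. Motion blur and localization error distort these cumulants \cite{Berglund,Michalet}, and the covariance-based estimator (CVE) of Vestergaard et al.\ removes both distortions at second order \cite{Vestergaard}. With the sideways stepping of kinesins in view, Mishima extended the CVE to fourth order and solved for the eight hopping rates on a two-dimensional (2D) lattice \cite{Mishima}. His inversion assumes constant rates. Motor proteins, however, pass through hidden chemical states, and the same fluctuations are routinely used to count those states \cite{Svoboda,Shaevitz}. One therefore needs to know whether the choice of direction can be separated from the kinetics at all.

The closest statistical result is due to Belomestny \cite{Belomestny}. He estimated a multidimensional L\'evy process run on an unknown clock and noted that the 1D problem is not identifiable. His setting requires independent coordinates and a clock independent of the process, and has no blur or noise. It thus excludes both diagonal hops and direction-dependent dwell times. For a constant clock, the loss of information under coarse sampling was studied by Duval and Hoffmann \cite{DuvalHoffmann,Duval}. For independent samples at high noise, Fisher information is known to be governed by the first informative moment \cite{Balanov}.

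Here, we solve the problem for biased walks whose timing comes from an unknown kinetic scheme with any finite number of states. We first relate the hopping preferences to the cumulants in a way that does not involve the scheme. We then find the cumulant order that this relation requires, which is an order of contact between algebraic hypersurfaces. Finally, we construct a CVE and prove a matching lower bound for all estimators. With $m$ measuring the number of hops per resolvable time interval, the results are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
lattice & cumulant order & track length for a fixed small error\\
\hline
1D & no finite order & no power of $m$\\
2D, generic & 7 & $m^6$\\
2D, worst case & 8 & $m^7$\\
$d\geq3$, generic & $2d$ & $m^{2d-1}$\\
\hline
\end{tabular}
\end{center}

\section{Results}

\subsection{Hopping with hidden kinetics}

Consider first a 1D walker that hops forward or backward with probabilities $p_F$ and $p_B$. Let each dwell consist of two exponential stages of rate $2k$. Then $v=k(p_F-p_B)$ and $2D=k[1-(p_F-p_B)^2/2]$. The constant-rate formula for the backward rate is $D-v/2$. For $p_B=0.1$ it gives $-0.06k$ instead of $0.1k$.

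To treat such effects in general, let $S=\{-1,0,1\}^d\setminus\{0\}$ be the set of hops. A \emph{scheme} is an irreducible continuous-time Markov chain $J(t)$ on a finite set, some of whose transitions move the particle. Let $L_s(i,j)$ be the rate of passing from $i$ to $j$ while making the hop $s$, where $i=j$ is allowed. Let $L_0$ contain the rates of the transitions without a hop, and put
\begin{equation}
L(u)=L_0+\sum_{s\in S}e^{u\cdot s}L_s ,\qquad u\in\R^d.
\end{equation}
The diagonal of $L_0$ is chosen so that the rows of $L(0)$ sum to zero. The chain is observed in its stationary state. We write $X(t)$ for the position, with $X(0)=0$, and $\mathcal N$ for the number of hops in $(0,1]$. The overall hopping rate is $k=\av{\mathcal N}$.

As in \cite{Berglund,Mishima}, a track of duration $T=N\Delta$ consists of
\begin{equation}
Y_j=\int_{[0,1]}X\bigl((j-1+t)\Delta\bigr)\,\varsigma(dt)+\varepsilon_j,\qquad j=1,\ldots,N .
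\end{equation}
The shutter $\varsigma$ is any probability measure. We call it a \emph{flash} if it is concentrated at $t=1$. Fix $K\geq10$ and let $\sigma>0$. Our assumptions are:
\begin{itemize}
\item[(H1)] For some initial law $\pi_0$ of $J$, the successive hop directions are independent with a common law $p=(p_s)$, the \emph{hopping preferences}.
\item[(H2)] Any two rows of $e^{L(0)}$ are within total variation distance $1-1/K$.
\item[(H3)] $k\geq1/K$ and $\av{e^{\mathcal N/K}}\leq K$.
\item[(H4)] The $\varepsilon_j$ are independent, identically distributed, centred and independent of the walk. Each coordinate satisfies $\av{e^{|\varepsilon|/\sigma}}\leq K$.
\end{itemize}
Condition (H1) holds if the total rate of the hop $s$ from state $i$ has the form $p_s\lambda_i$, whatever state the hop leads to. It also holds for any branched scheme in which every hop leads to the same state. Dwell times may therefore depend on both earlier and later directions. Conditions (H2) and (H3) set the unit of time: the mean dwell time is of order one, and so at most is the memory time. They bound neither the number of states nor the individual rates.

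We call $p$ \emph{admissible} if all $p_s>0$ and $\sum_sp_ss_1>0$. Any nonzero drift takes this form after relabelling and reflecting the axes. Our targets are $p$ and $k$, which give the mean hopping rates $k_s=kp_s$. The resolution of the experiment is
\begin{equation}
m=\Delta+\sigma\sqrt\Delta .
\end{equation}
The second term is the averaging time at which the variance of the averaged error matches that of the walk. Throughout, $c$ and $C$ are positive constants that do not depend on $T$, $\Delta$, $\sigma$, the shutter or the particular scheme.

\subsection{A relation between cumulants and preferences that is free of the kinetics}

Let $\Lambda(u)$ be the Perron eigenvalue of $L(u)$. It is analytic and generates the long-time cumulants (see, e.g., \cite{Wachtel}):
\begin{equation}
\kappa_\alpha=\lim_{t\to\infty}t^{-1}\cum_\alpha X(t)=\partial^\alpha\Lambda(0).
\end{equation}
Here $\cum_\alpha$ is the joint cumulant with multi-index $\alpha$. For $d=2$, the eight coefficients of \cite{Mishima} are the $\kappa_\alpha$ with $\alpha_1,\alpha_2\leq2$. Put
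\[
M_p(u)=\sum_sp_se^{u\cdot s}.
\]
For constant rates, $\Lambda=k(M_p-1)$. Hidden kinetics destroy this identity but preserve its zero set. The next lemma is a form of Wald's identity \cite{Wald}; for a single current, the associated martingale is studied in \cite{Raghu}. Write $u=(u_1,y)$ with $y\in\R^{d-1}$.

\begin{lemma}\label{lem:zero}
Assume (H1) and $\sum_sp_ss_1>0$. Near the origin, the sets $\{\Lambda=0\}$ and $\{M_p=1\}$ are the same analytic graph $u_1=\gamma(y)$.
\end{lemma}

\emph{Proof.} The ergodic theorem and the law of large numbers give $\nabla\Lambda(0)=v=k\sum_sp_ss$. Both sets are therefore graphs near the origin, and one inclusion suffices.

The nonnegative matrix $B=(-L_0)^{-1}\sum_se^{u\cdot s}L_s$ is the transition matrix from one hop to the next, weighted by $e^{u\cdot s}$. By (H1), $\pi_0B^n\mathbf 1=M_p(u)^n$. If $\Lambda(u)=0$, the positive Perron vector $\psi$ satisfies $B\psi=\psi$. Then $\pi_0B^n\mathbf1$ stays between two positive constants as $n\to\infty$, so $M_p(u)=1$. \hfill$\square$

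Solving $\Lambda(\gamma(y),y)=0$ term by term gives the Taylor coefficients of $\gamma$ up to degree $r$ as polynomials in $1/v_1$ and the $\kappa_\alpha$ with $|\alpha|\leq r$. Let $\mathsf A_r(\kappa)$ be the matrix that sends $q\in\R^S$ to the Taylor coefficients of degrees $1,\ldots,r$ of $M_q(\gamma(y),y)$. Lemma~\ref{lem:zero} gives the linear equations
\begin{equation}\label{linear}
\mathsf A_r(\kappa)\,p=0,\qquad \sum_sp_s=1 .
\end{equation}
The overall rate then follows from $k=v_1/\sum_sp_ss_1$.

As an example, take a 2D walker known to have no diagonal hops and equal left and right preferences. Write $\kappa_{10}=v_x$, $\kappa_{20}=2D_x$ and $\kappa_{02}=2D_y$. Then $\gamma(y)=-D_yy^2/v_x+O(y^4)$. Comparing the terms up to $y^4$ in $\Lambda=0$ and $k(M_p-1)=0$ gives $k_L=k_R=D_y$ and
\begin{equation}\label{example}
k_F-k_B=v_x,\qquad
k_F+k_B=2D_x-\frac{v_x\kappa_{12}}{D_y}+\frac{v_x^2(\kappa_{04}-2D_y)}{12D_y^2}.
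\end{equation}
The last two terms correct the usual relation $k_F+k_B=2D_x$ for every scheme at once. The sideways fluctuations thus reveal the backward rate.

\subsection{The order of the cumulants that is needed}

For admissible $p$, define the \emph{contact order} $r(p)$ as the supremum of the integers $r$ for which
\begin{equation}\label{contact}
M_h=(M_p-1)Q+O(|u|^r)
\end{equation}
holds for some $h\neq0$ with $\sum_sh_s=0$ and some $Q$ analytic near $0$. In the local coordinates $(M_p-1,y)$, this says that $M_h(\gamma(y),y)=O(|y|^r)$. Hence \emph{the system (\ref{linear}) has a unique solution exactly when $r\geq r(p)$}. Since injectivity is an open condition, $r(p)$ is upper semicontinuous. Below, ``generic'' means outside a proper algebraic subset of the simplex.

\begin{theorem}\label{thm:order}
Let $p$ be admissible.
\begin{itemize}
\item[(a)] If $d=1$, then $r(p)=\infty$.
\item[(b)] If $d=2$, then $r(p)\in\{7,8\}$. It equals $7$ for generic $p$, and $8$ whenever $p$ is invariant under $s_2\mapsto-s_2$.
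\item[(c)] If $d\geq3$, then $2d\leq r(p)<\infty$, and $r(p)=2d$ for generic $p$.
\end{itemize}
\end{theorem}

\emph{Proof.} For $d=1$, the function $M_p-1$ has a simple zero at $0$, so $Q=M_h/(M_p-1)$ is analytic. This proves (a). Let $d\geq2$.

\emph{Reduction to polynomials.} Put $z_i=e^{u_i}-1$, and let $V_d$ be the real polynomials of degree at most two in each $z_i$. Multiplication by $e^{u_1+\cdots+u_d}$ maps the span of $1$ and the $e^{u\cdot s}$ onto $V_d$. Let $F_p$ be the image of $M_p-1$.

For any $F\in V_d$ with $F(0)=0$ and $\partial_1F(0)\neq0$, let $r(F)$ be the supremum, over $H\in V_d\setminus\R F$, of the order of vanishing at $0$ of $H$ restricted to $\{F=0\}$. An $H$ with $H(0)=0$ is the image of some $\sum_sh_s(e^{u\cdot s}-1)$. Subtracting a multiple of $F_p$ makes $\sum_sh_s=0$. Thus $r(F_p)=r(p)$.

The condition $r(F)\leq r$ says that the map from $V_d$ to Taylor polynomials of degree $r$ on $\{F=0\}$ has rank $3^d-1$. The entries of this map are rational in the coefficients of $F$ and unchanged by rescaling $F$. Consequently, if $r(F)\leq r$ for one $F$, then $r(p)\leq r$ for generic $p$. This $F$ need not come from a probability vector.

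\emph{Finiteness.} The function $M_p$ is strictly convex, tends to infinity, and has a nonzero gradient at $0$. So $\Gamma=\{M_p=1\}$ is the connected analytic boundary of a convex body. Some irreducible complex factor of $F_p$ must vanish on all of $\Gamma$. An axis-parallel line through the interior meets $\Gamma$ twice, and the factor is nonzero between these two points. The factor therefore has degree two in every variable, so $F_p$ is irreducible.

If $H\in V_d\setminus\R F_p$, then $H$ and $F_p$ are coprime. Eliminating $z_1$ gives a nonzero polynomial in $z_2,\ldots,z_d$ that vanishes at their common zeros. Hence $H$ cannot vanish on a neighbourhood of $0$ in $\Gamma$. The subspaces of $V_d$ with order at least $r$ thus decrease to $\R F_p$. As $V_d$ has finite dimension, $r(p)<\infty$.

\emph{The plane.} The space $V_2/\R F_p$ has dimension eight, and vanishing to order seven imposes seven linear conditions. So $r(p)\geq7$. By B\'ezout's theorem on $\mathbb P^1\times\mathbb P^1$, two curves of bidegree $(2,2)$ without a common component meet in eight points, counted with multiplicity. The order of $H$ along $\Gamma$ is one of these multiplicities, so $r(p)\leq8$.

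A basis of $V_2/\R F_p$ restricts to eight linearly independent analytic functions of $z_2$ on $\Gamma$ near $0$. Their Wronskian is nonzero at some point, and there no nontrivial combination vanishes to order eight. Translations in $z$ preserve $V_2$. Moving this point to the origin gives an $F$ with $r(F)\leq7$, which proves the generic statement.

If $p$ is symmetric, then $\gamma$ is even. The symmetric $h$ with $\sum_sh_s=0$ form a four-dimensional space, and for them $M_h(\gamma(y),y)$ is even and vanishes at $0$. Some $h\neq0$ annihilates its coefficients of $y^2$, $y^4$ and $y^6$. Hence $r(p)=8$.

\emph{Higher dimensions.} The choice $H=z_1^2\cdots z_d^2$ gives $r(p)\geq2d$. Appendix~\ref{app:order} constructs an $F$ with $r(F)\leq2d$ for each $d\geq3$. \hfill$\square$

For $d=2$, the curve $F_p=0$ is the kernel curve familiar from walks in the quarter plane \cite{FIM}. Theorem~\ref{thm:order} says that its first eight derivatives at one point determine the walk.

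\subsection{Covariance-based estimator of the hopping preferences}

By multilinearity of cumulants, the recipe of \cite{Mishima} equals $\cum_\alpha(Y_{j+2}-Y_j)-\cum_\alpha(Y_{j+1}-Y_j)$. We change it in two ways. We average over bins to suppress the noise, and we lengthen both lags to outlast the hidden memory.

Let $b=\lceil(m+C_0\log T)/\Delta\rceil$ and $w=b\Delta$, with a constant $C_0$ fixed below. Let $\bar Y_0,\bar Y_1,\ldots$ be the averages over consecutive bins of $b$ frames. Define
\begin{equation}\label{cve}
\hat\kappa_\alpha=\frac1w\Bigl[\widehat{\cum}_\alpha(\bar Y_{i+3}-\bar Y_i)-\widehat{\cum}_\alpha(\bar Y_{i+2}-\bar Y_i)\Bigr],
\end{equation}
where $\widehat{\cum}$ is the cumulant of the empirical distribution over $0\leq i\leq\lfloor N/b\rfloor-4$. Given a compact set $\mathcal P$ of admissible preferences, put
\begin{equation}\label{estimator}
\hat p\in\arg\min_{q\in\mathcal P}|\mathsf A_r(\hat\kappa)q|,\qquad
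\hat k=\min\Bigl(K^2,\ \hat v_1\Big/\sum_s\hat p_ss_1\Bigr).
\end{equation}
If $\hat v_1\leq0$ or there are fewer than four bins, return a fixed point of $\mathcal P$ and $\hat k=1$.

\begin{theorem}\label{thm:upper}
Let $d\geq2$ and $r=\max_{p\in\mathcal P}r(p)$. There are $C_0$ and $C$, depending only on $\mathcal P$ and $K$, such that under (H1)--(H4), for $p\in\mathcal P$, every shutter and $2\leq m\leq T$,
\begin{equation}
\bigl\langle|\hat p-p|^2+|\hat k-k|^2\bigr\rangle\leq C\,\frac{(m+\log T)^{r-1}}{T}.
\end{equation}
\end{theorem}

\emph{Proof.} The error is bounded, since $k\leq K^2$ by (H3). So we may assume that there are at least four bins. Let $e_\kappa=\max_{1\leq|\alpha|\leq r}|\hat\kappa_\alpha-\kappa_\alpha|$. Appendix~\ref{app:cve} shows that $|\kappa_\alpha|\leq C$ and
\begin{equation}\label{cumerror}
\av{\min(1,e_\kappa^2)}\leq C\bigl(w^{r-1}/T+e^{-cw}\bigr).
\end{equation}
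As $v_1\geq c$, we have $\|\mathsf A_r(\hat\kappa)-\mathsf A_r(\kappa)\|\leq Ce_\kappa$ when $e_\kappa$ is small. By (\ref{linear}) and the minimality of $\hat p$,
\[
|\mathsf A_r(\kappa)(\hat p-p)|\leq|\mathsf A_r(\hat\kappa)\hat p|+Ce_\kappa\leq|\mathsf A_r(\hat\kappa)p|+Ce_\kappa\leq2Ce_\kappa .
\]
By Lemma~\ref{lem:zero}, $\mathsf A_r(\kappa)$ is a continuous function of $p$ alone. It is injective on $\{\sum_sh_s=0\}$, uniformly over the compact set $\mathcal P$. Hence $|\hat p-p|+|\hat k-k|\leq C\min(1,e_\kappa)$. Choose $C_0$ so that $e^{-cw}\leq1/T$, and use $w\leq2m+C_0\log T$. \hfill$\square$

\subsection{Schemes with different preferences that cannot be told apart}

Equation (\ref{linear}) uses only the zero set of $\Lambda$, whereas a track contains much more. We now show that the rest cannot lower the order or improve the rate.

\begin{theorem}\label{thm:lower}
Let $p$ be admissible and let $r$ be an integer with $2\leq r\leq r(p)$. There are $h\neq0$ and $\delta_0,c,C>0$, depending only on $p$ and $r$, with the following property. For $0<\delta\leq\delta_0$ and $\Omega\geq4r+2$ there are two schemes with preferences $p\pm\delta h$. They satisfy (H1)--(H3) with $K=10$, and every state is left at total rate $1$ or $\Omega$. Moreover:
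\begin{itemize}
\item[(a)] Their long-time cumulants agree at all orders below $r$.
\item[(b)] Let the errors be $N(0,\sigma^2I)$, let $2\leq m\leq T$, and let $\delta^2\leq c\,m^{r-1}/T$. The laws of the two tracks are within total variation distance $1/2$ in each of these cases:
\begin{itemize}
\item[(i)] $\sigma^2\geq\Delta$ or the shutter is a flash, and $\Omega$ is large enough for the given experiment;
\item[(ii)] the shutter is a flash, $\Delta\geq C\log T$ and $\Omega=4r+2$.
\end{itemize}
\end{itemize}
\end{theorem}

Case (ii) shows that the obstruction does not depend on arbitrarily short-lived states.

\emph{Proof.} We cut an independent sequence of directions into words and let the particle execute each word as a burst. The cutting rule will compensate for the change of preferences.

\emph{Words.} Consider words $\omega$ over $S$ of length $|\omega|\leq r$, and write $\Sigma\omega$ for the sum of the letters. Given preferences $q$ and weights $g(\omega)$, positive for $|\omega|<r$ and zero for $|\omega|=r$, put
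\[
P(\emptyset)=1-g(\emptyset),\qquad P(\omega s)=g(\omega)q_s-g(\omega s).
\]
If these numbers are positive, $P$ is the law of the word produced by the following rule. Start with probability $g(\emptyset)$, draw letters independently from $q$, and continue after $\omega s$ with probability $g(\omega s)/[g(\omega)q_s]$. This is a stopping rule, so the concatenation of independent words is an independent sequence with law $q$. The law $\rho$ of $\Sigma\omega$ has the generating function
\begin{equation}\label{wald}
\hat\rho(u)=1+\bigl(M_q(u)-1\bigr)G(u),\qquad G(u)=\sum_\omega g(\omega)e^{u\cdot\Sigma\omega}.
\end{equation}

Start from $q=p$ and $g_0(\omega)=2^{-|\omega|-1}\prod_ip_{\omega_i}$ for $|\omega|<r$. The resulting $P_0$ is positive on all words, and $\rho_0$ is positive on the box $\mathcal B=\{-r,\ldots,r\}^d$.

Take $h$ and $Q$ from (\ref{contact}). Let $\tilde G$ be the Taylor polynomial of degree $r-1$ of $G_0Q$ in the variables $z_i$. It is a combination of exponentials $e^{u\cdot\Sigma\omega}$ with $|\omega|<r$, so it comes from some signed weights $\tilde g$. Define $P_\pm$ and $\rho_\pm$ from
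\[
q=p\pm\delta h,\qquad g=g_0\mp\delta\tilde g .
\]
They are positive for small $\delta$. The terms in $\delta^2$ cancel in the difference of the two versions of (\ref{wald}), which leaves
\begin{equation}\label{match}
\hat\rho_+-\hat\rho_-=2\delta\bigl[M_hG_0-(M_p-1)\tilde G\bigr]=O(|u|^r).
\end{equation}

\emph{Timing.} A burst has $2r+1$ ticks, labelled $-r,\ldots,r$. A word of length $l$ is placed on ticks $\mathbf t=(t_1<\cdots<t_l)$. Let $U_l$ be the uniform law on placements. We also need a signed measure $\Theta_l$ on placements, of total mass one, under which the marginal of every $t_i$ is the unit mass at $0$.

To build it, call hop $i$ early if $t_i=i-l-1$ and late if $t_i=i$. Let $\mathbf a_j$ have $t_j=0$, the hops before $j$ early and those after $j$ late. Let $\mathbf b_j$ have the hops up to $j$ early and the others late. Give mass $+1$ to $\mathbf a_1,\ldots,\mathbf a_l$ and mass $-1$ to $\mathbf b_1,\ldots,\mathbf b_{l-1}$. Hop $i$ is early $l-i$ times with each sign and late $i-1$ times with each sign, so the marginals are as required. For $l=0$ put $\Theta_0=U_0$.

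For small $\delta$,
\begin{equation}\label{timed}
\mathbb P_\pm(\omega,\mathbf t)=P_0(\omega)U_{|\omega|}(\mathbf t)+\bigl[P_\pm(\omega)-P_0(\omega)\bigr]\Theta_{|\omega|}(\mathbf t)
\end{equation}
is a positive probability law whose word has law $P_\pm$.

\emph{The schemes.} The particle leaves a resting state at rate $1$ and draws $(\omega,\mathbf t)$ from $\mathbb P_\pm$. It then passes through the ticks, each at rate $\Omega$, and makes the hop $\omega_i$ at tick $t_i$. The last tick returns it to rest. Condition (H1) holds with $\pi_0$ at rest.

A burst has mean duration at most $1/2$. From any state, the chain is therefore at rest at time $1$ with probability at least $1/(2e)$, which gives (H2). For small $\delta$ we have $P_\pm(|\omega|>0)\geq1/3$ and $P_\pm(|\omega|>j)\leq2^{-j}$. Hence $k\geq2/9$ and $\av{e^{|\omega|/10}}<1.24$. The number of bursts meeting $(0,1]$ is dominated by one plus a Poisson variable of mean one. So $\av{e^{\mathcal N/10}}<2$, and (H3) holds.

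Following the Perron eigenvector around one cycle gives
\[
(1+\Lambda_\pm)(1+\Lambda_\pm/\Omega)^{2r+1}=\hat\rho_\pm(u).
\]
Together with (\ref{match}), this proves (a). Part (b) is proved in Appendix~\ref{app:lower}. \hfill$\square$

Let $\mathcal R$ be the infimum, over all estimators, of the worst value of $\av{|\hat p-p|^2}$. The worst case is taken over all schemes, shutters and error laws satisfying (H1)--(H4) with $p\in\mathcal P$.

\begin{corollary}\label{cor}
Let $d\geq2$, and suppose that $r=\max_{\mathcal P}r(p)$ is attained in the interior of $\mathcal P$ relative to the simplex. For $\max(2,\log T)\leq m\leq T$,
\begin{equation}
c\,\min\Bigl(1,\frac{m^{r-1}}T\Bigr)\leq\mathcal R\leq C\,\min\Bigl(1,\frac{m^{r-1}}T\Bigr).
\end{equation}
If $d=1$ and $\mathcal P$ has an interior point, the lower bound holds for every $r\geq2$, with $c$ depending on $r$.
\end{corollary}

\emph{Proof.} The upper bound is Theorem~\ref{thm:upper}. For the lower bound, apply Theorem~\ref{thm:lower}(b)(i) with a flash and with $\delta^2$ a small multiple of $\min(1,m^{r-1}/T)$. Under one of the two schemes, any estimator errs by at least $\delta|h|$ with probability at least $1/4$. \hfill$\square$

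A small ball around a generic point has $r=7$ in 2D and $r=2d$ for $d\geq3$. In 2D, any $\mathcal P$ with a symmetric interior point has $r=8$. This gives the table in the Introduction.

\section{Discussion}

We have shown that the hopping preferences can be separated from unknown kinetics, using unresolved tracks of polynomial length, precisely when the lattice has at least two dimensions. No model of the chemical cycle has to be fitted. A second coordinate helps even when only the backward rate is of interest, as (\ref{example}) shows. The 26 preferences in 3D generically need a lower cumulant order than the eight in 2D, because a surface offers more Taylor coefficients at each order than a curve.

The separation is expensive. By Theorem~\ref{thm:lower}(a), two planar walkers with different preferences can share every cumulant up to order six, and hence all eight coefficients of \cite{Mishima}. By Corollary~\ref{cor}, the required track length then grows as $m^6$ or $m^7$ for any method, including likelihood and Bayesian methods. Improving the resolution is therefore far more effective than recording for longer.

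The results have several limits. The constants are not optimized, and they are not uniform as the drift or some $p_s$ tends to zero. We have not tested the estimator numerically. When $\sigma^2<\Delta$, the lower bound is proved for the flash only, and for short frames it uses short-lived states. Finally, some hypothesis such as (H1) is unavoidable, since a diagonal hop cannot be distinguished from a forward hop followed immediately by a sideways one. It remains open how much correlation between successive directions can be allowed, for example for a dimer whose two heads have different preferences.

\begin{thebibliography}{99}
\bibitem{Berglund} A. J. Berglund, Phys. Rev. E \textbf{82}, 011917 (2010).
\bibitem{Michalet} X. Michalet and A. J. Berglund, Phys. Rev. E \textbf{85}, 061916 (2012).
\bibitem{Vestergaard} C. L. Vestergaard, P. C. Blainey, and H. Flyvbjerg, Phys. Rev. E \textbf{89}, 022726 (2014).
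\bibitem{Mishima} M. Mishima, arXiv:2008.12387 (2020).
\bibitem{Svoboda} K. Svoboda, P. P. Mitra, and S. M. Block, Proc. Natl. Acad. Sci. USA \textbf{91}, 11782 (1994).
\bibitem{Shaevitz} J. W. Shaevitz, S. M. Block, and M. J. Schnitzer, Biophys. J. \textbf{89}, 2277 (2005).
\bibitem{Belomestny} D. Belomestny, Ann. Statist. \textbf{39}, 2205 (2011).
\bibitem{DuvalHoffmann} C. Duval and M. Hoffmann, arXiv:1106.1031 (2011).
\bibitem{Duval} C. Duval, Electron. J. Stat. \textbf{8}, 274 (2014).
\bibitem{Balanov} A. Balanov, T. Bendory, and D. Edidin, arXiv:2605.30095 (2026).
\bibitem{Wachtel} A. Wachtel, J. Vollmer, and B. Altaner, arXiv:1407.2065 (2014).
\bibitem{Wald} A. Wald, Ann. Math. Statist. \textbf{15}, 283 (1944).
\bibitem{Raghu} A. Raghu and I. Neri, arXiv:2406.08926 (2024).
\bibitem{FIM} G. Fayolle, R. Iasnogorodski, and V. Malyshev, \emph{Random Walks in the Quarter-Plane} (Springer, 1999).
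\bibitem{Hirschowitz} A. Hirschowitz, Manuscripta Math. \textbf{50}, 337 (1985).
\bibitem{Ibragimov} I. A. Ibragimov, Theory Probab. Appl. \textbf{7}, 349 (1962).
\end{thebibliography}

\appendix

\section{Proof of the generic contact order for $d\geq3$}\label{app:order}

\emph{Dimension three.} Put $\ell=z_1+z_2+z_3$ and $\zeta=z_1z_2z_3$. Let $R=\R[z]/(\ell)$. Its part $R_n$ of degree $n$ is the space of binary forms of that degree.

The kernel of $V_3\to R$ is $\ell W$, where $W$ consists of the polynomials of degree at most one in each variable. Choose a graded complement $V'$ of $\ell W$. In degrees $0,\ldots,6$, the space $V_3$ has dimensions $1,3,6,7,6,3,1$, so $V'$ has dimensions $1,2,3,4,5,3,1$. Thus $V'$ maps onto $R_n$ for $n\leq4$. The three products $z_iz_j$ with $i<j$ form a basis of $R_2$, so the images of $V'$ in degrees five and six are $\zeta R_2$ and $\R\zeta^2$.

Choose a quartic $\phi_4\in V'$ whose image has four distinct real projective zeros, none of them a zero of $\zeta$. By interpolation, choose a cubic $\phi_3\in V'$ such that $\phi_3/\zeta$ takes distinct values at these zeros. Put $\phi=t\phi_3+\phi_4$ and $F_t=\ell-\phi$.

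A basis of $V_3/\R F_t$ consists of a homogeneous basis of $V'$ and the seven polynomials $\ell z_1$, $\ell z_2$, $\ell z_iz_j$, $\ell^2$ and $\ell\zeta$. On $\{F_t=0\}$, up to terms of order seven, these seven equal
\[
\phi z_1,\quad\phi z_2,\quad\phi z_iz_j,\quad t^2\phi_3^2,\quad t\phi_3\zeta .
\]
For $t\neq0$ we may drop the factors $t^2$ and $t$. The Taylor polynomials of degree six of the resulting 26 functions on $\{F_t=0\}$ are continuous in $t$. It therefore suffices to prove their independence at $t=0$.

At $t=0$ all 26 polynomials are homogeneous of degree at most six. On the surface, each equals its image in $R$ plus terms of higher order. So it suffices to check that the images are independent in each degree. Degrees up to four contain only elements of $V'$. In degrees five and six, a relation would have the form
\[
\zeta q_2+\phi_4q_1=0\qquad\text{or}\qquad c_0\zeta^2+c_1\zeta\phi_3+c_2\phi_3^2+\phi_4q_2=0,
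\]
with $q_n\in R_n$. Evaluate at the four zeros of $\phi_4$. In the first case $q_2=0$, and then $q_1=0$. In the second case $c_0=c_1=c_2=0$, and then $q_2=0$. Hence $r(F_t)\leq6$ for small $t\neq0$.

\emph{Induction.} We restrict repeatedly to a hyperplane, as in the Horace method \cite{Hirschowitz}. Let $d\geq4$, and take $F_0\in V_{d-1}$ with $r(F_0)\leq2d-2$. Put
\[
F=F_0+z_d+z_2z_d^2 .
\]
The variables $z_2,\ldots,z_d$ are local coordinates on $\{F=0\}$. Let $H\in V_d$ have order at least $2d+1$ there.

Suppose that $j\leq2$ and that $H-(c_0+\cdots+c_{j-1}z_d^{j-1})F=z_d^jH_j$ for a polynomial $H_j$; this is trivial for $j=0$. The restriction of $H_j$ to $z_d=0$ lies in $V_{d-1}$ and has order at least $2d+1-j\geq2d-1$ on $\{F_0=0\}$. It therefore equals $c_jF_0$ for some $c_j$, which gives the same representation for $j+1$. After three steps,
\[
H-(c_0+c_1z_d+c_2z_d^2)F=z_d^3H_3 .
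\]
Comparing coefficients of $z_d^3$ gives $H_3|_{z_d=0}=-(c_1z_2+c_2)$. This has order at least $2d-2\geq2$ on $\{F_0=0\}$, so $c_1=c_2=0$. Now $H-c_0F$ is quadratic in $z_d$ and divisible by $z_d^3$, so it is zero. Thus $r(F)\leq2d$. \hfill$\square$

\section{Proof of the error bound for the cumulant estimators}\label{app:cve}

Here we prove (\ref{cumerror}). The constants depend only on $K$, $r$ and $d$.

\emph{Decay of correlations.} Let $U$ and $U'$ be functions of the scheme before and after a time gap $t$. By (H2) and the Markov property, conditioning on the past changes the probability of any event after the gap by at most $\varphi=(1-1/K)^{\lfloor t\rfloor}$. Ibragimov's inequality \cite{Ibragimov} then gives
\begin{equation}\label{mixing}
|\mathrm{cov}(U,U')|\leq2\varphi^{1/2}\|U\|_2\|U'\|_2\leq Ce^{-ct}\|U\|_2\|U'\|_2 .
\end{equation}

Divide every bin into $\lceil w\rceil$ equal cells. Consider a tuple of at most $2r$ cells, with repetitions allowed. Attach to each cell a function of its hops that is bounded by their number. By (H3), all moments of these variables are bounded. Let $D$ be the length of the smallest interval containing the tuple.

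If $D$ is large, the tuple splits into two groups separated by a gap of at least $cD$. Replacing one group by an independent copy makes the joint cumulant zero. By (\ref{mixing}), it changes each moment by $O(e^{-cD})$. Hence
\begin{equation}\label{decay}
|\text{joint cumulant of the tuple}|\leq Ce^{-cD}.
\end{equation}
Expand $\cum_\alpha X(t)$ over tuples and let $t\to\infty$. By stationarity, $w\kappa_\alpha$ is the sum of the joint cumulants of the cell displacements over all tuples whose earliest cell lies in one given bin. In particular $|\kappa_\alpha|\leq C$.

\emph{Bias.} Let $\chi(t)$ be the fraction of the exposure of bin $0$ taken strictly before time $t$. It is $0$ for $t\leq0$ and $1$ for $t>w$. For $l=2,3$,
\[
\bar Y_l-\bar Y_0=\int\chi_l(t)\,dX(t)+\bar\varepsilon_l-\bar\varepsilon_0,\qquad\chi_l(t)=\chi(t)-\chi(t-lw).
\]
The error contributes the same cumulant for both values of $l$. Expand the cumulant of the integral over tuples of cells. By (\ref{decay}), tuples with $D>w$ contribute $O(we^{-cw})$. Every other tuple lies within the bin of its earliest cell and the next bin.

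Tuples starting in bin $0$ contribute equally for $l=2$ and $l=3$. For $t>w$ we have $\chi_2(t)=\chi_3(t+w)$. So the tuples starting in bins $1,2$ for $l=2$ match those starting in bins $2,3$ for $l=3$. There remain the tuples starting in bin $1$ for $l=3$, and on these $\chi_3=1$. Therefore
\begin{equation}\label{bias}
\cum_\alpha(\bar Y_3-\bar Y_0)-\cum_\alpha(\bar Y_2-\bar Y_0)=w\kappa_\alpha+O(we^{-cw}).
\end{equation}

\emph{Fluctuations.} By (\ref{decay}), the cumulants of $\int\chi_l\,dX$ up to order $2r$ are $O(w)$. Its central moments of order $2r$ are thus $O(w^r)$. By (H4), independence and $w\geq\sigma\sqrt\Delta$, we also have $\|\bar\varepsilon_i\|_{2r}\leq C\sigma/\sqrt b\leq C\sqrt w$. So the variables
\[
W_{i,l}=(\bar Y_{i+l}-\bar Y_i-lwv)/\sqrt w
\]
have bounded moments up to order $2r$.

Let $\Xi$ be the largest deviation of their empirical moments of order at most $r$ from the true ones. For $|i-i'|>4$, the variables $W_{i,l}$ and $W_{i',l}$ involve different errors, and time intervals at least $(|i-i'|-4)w$ apart. Summing the covariances with (\ref{mixing}) gives $\av{\Xi^2}\leq Cw/T$.

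Cumulants are polynomials in moments. When $\Xi\leq1$, equation (\ref{bias}) therefore gives
\[
e_\kappa\leq C\bigl(w^{r/2-1}\Xi+e^{-cw}\bigr).
\]
When $\Xi>1$, the same bound holds trivially for $\min(1,e_\kappa)$. Squaring and averaging proves (\ref{cumerror}). \hfill$\square$

\section{Proof that the two tracks are indistinguishable}\label{app:lower}

We first bound the information in one block of frames.

\begin{lemma}\label{lem:info}
Let $\mu$ be a signed measure on $\mathcal B$ with $\hat\mu(u)=O(|u|^r)$. Let $\nu_\theta=\nu+\theta\mu$ be probability laws with all masses on $\mathcal B$ at least $c_0>0$, and let $Z_1,\ldots,Z_n$ be independent with law $\nu_\theta$. Let $a_i\in\R^b$ satisfy $|a_i-a_j|^2\leq\beta\sigma^2$, where $\beta\leq4$. Let $\varepsilon$ be an independent $N(0,\sigma^2I)$ vector in $\R^b\otimes\R^d$. Then the Fisher information about $\theta$ in
\[
\mathcal O=\Bigl(\sum_iZ_i,\ \sum_ia_i\otimes Z_i+\varepsilon\Bigr)
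\]
is at most $Cn^2(1/n+\beta)^r$, where $C$ depends only on $\mu$, $c_0$, $r$ and $d$.
\end{lemma}

\emph{Proof.} The score is $\sum_i\psi_i(\mathcal O)$, where $\psi_i$ is the conditional mean of $\mu(Z_i)/\nu_\theta(Z_i)$ given $\mathcal O$. Take a version with $|\psi_i|\leq C$ everywhere. Put $\lambda=1/n+\beta$. It suffices to prove $\|\psi_i(\mathcal O)\|_2\leq C\lambda^{r/2}$, and we may assume that $n$ is large.

Let $\mathcal O'$ be $\mathcal O$ with $Z_i$ set to zero, and write $\iota x=(x,a_i\otimes x)$. Then
\begin{equation}\label{score}
\|\psi_i(\mathcal O)\|_2^2=\sum_x\mu(x)\av{\psi_i(\mathcal O'+\iota x)} .
\end{equation}
The function $e^{r(u_1+\cdots+u_d)}\hat\mu$ is a polynomial in the $e^{u_j}-1$ with no term of degree below $r$. Multiply it by $\prod_j[1+(e^{-u_j}-1)]^r$ and expand. This expresses $\hat\mu$ as a fixed finite combination of products $\prod_{a=1}^l(e^{u\cdot x_a}-1)$, where $l\geq r$ and the $x_a$ are signed coordinate vectors. So (\ref{score}) is the same combination of terms
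\begin{equation}\label{differences}
\av{(D_{x_1}\cdots D_{x_l}\psi_i)(\mathcal O')},\qquad D_x\psi(o)=\psi(o+\iota x)-\psi(o).
\end{equation}

Split $\mathcal O'$ into $l$ independent pieces. Each contains at least $\lfloor(n-1)/l\rfloor$ of the $Z_j$ and Gaussian noise of variance $\sigma^2/l$. We assign one difference $D_x$ to each piece and represent its shift as a change of measure.

Let $N_0$ and $N_x$ count the variables of the piece that equal $0$ and $x$. If $N_0>0$, choose uniformly an index $j$ with $Z_j=0$. Change $Z_j$ to $x$, and add $(a_i-a_j)\otimes x$ to the noise. This shifts the piece by exactly $\iota x$. The resulting measure has mass $1-\Pr(N_0=0)\geq1-e^{-cn}$. Its density with respect to the original law of the variables and the noise is
\[
\mathcal L=\frac{\nu_\theta(0)}{\nu_\theta(x)(1+N_0)}\sum_{j:\,Z_j=x}\mathcal E_j ,
\]
where $\mathcal E_j$ is the Gaussian likelihood ratio of the noise shift. Since $\av{\mathcal E_j\mathcal E_{j'}}\leq e^{l\beta}$,
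\[
\av{\mathcal L^2}\leq e^{l\beta}\av{\varrho^2},\qquad\varrho=\frac{\nu_\theta(0)N_x}{\nu_\theta(x)(1+N_0)} .
\]
Binomial moment bounds give $\|\nu_\theta(0)N_x-\nu_\theta(x)(1+N_0)\|_4\leq C\sqrt n$ and $\|(1+N_0)^{-1}\|_4\leq C/n$. Hence $\av{(\varrho-1)^2}\leq C/n$. Also $\av\varrho=\av{\mathcal L}\leq1$, so $\av{\varrho^2}\leq1+C/n$. Therefore
\[
\av{(\mathcal L-1)^2}\leq e^{l\beta}(1+C/n)-1+2e^{-cn}\leq C\lambda .
\]

The term (\ref{differences}) thus equals $\av{\psi_i(\mathcal O')\prod_{a=1}^l(\mathcal L_a-1)}+O(e^{-cn})$, with independent factors $\mathcal L_a$. Since $\nu_\theta(0)\geq c_0$, we have $\|\psi_i(\mathcal O')\|_2\leq C\|\psi_i(\mathcal O)\|_2$. The Cauchy--Schwarz inequality now gives
\[
\|\psi_i(\mathcal O)\|_2^2\leq C\lambda^{r/2}\|\psi_i(\mathcal O)\|_2+Ce^{-cn},
\]
which implies the claim. \hfill$\square$

\emph{Proof of Theorem~\ref{thm:lower}(b).} In this proof put $b=\lceil\sigma/\sqrt\Delta\rceil$ and $w=b\Delta$, so that $m/2\leq w\leq m$. Extend the track to a whole number of blocks of $b$ frames. There are at most $2T/w$ blocks.

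Let $\eta=2^{-2r-1}$ and
\[
\nu_\pm=\rho_0+(\rho_\pm-\rho_0)/\eta .
\]
For small $\delta$, these are probability laws bounded below on $\mathcal B$. By (\ref{match}), $\nu_\pm=\nu\pm\delta\mu$, where $\mu$ does not depend on $\delta$ and $\hat\mu=O(|u|^r)$.

We reduce both cases to the following description. Each burst is independently \emph{marked} with probability $\eta$. A marked burst acts on the data as a single jump with law $\nu_\pm$. The schedule of the ticks, the marks and the effects of the unmarked bursts have the same law for both signs.

\emph{Case (i).} Let $\Omega\to\infty$, keeping the same resting times and words. The probability of starting at rest tends to one. The path converges boundedly, away from the jump times, to a compound Poisson process with rate one and jump law $\rho_\pm$. Almost surely these times avoid the atoms of the shutter, so the blurred positions converge. After adding Gaussian errors, the laws of the tracks converge in total variation. The limit has the stated description, because $\rho_\pm=(1-\eta)\rho_0+\eta\nu_\pm$. For large $\Omega$, passing to the two limits costs at most $1/4$ in total variation.

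\emph{Case (ii).} The schedule is independent of the timed words and has the same law for both signs. Outside an event of probability $CTe^{-c\Delta}\leq1/4$, every burst meeting the track lasts less than $\Delta$. Condition on such a schedule. Each burst is cut by at most one of the times $j\Delta$, $j\geq0$. It enters the data only through the pair of its displacements before and after the cut. For an uncut burst, regard the cut as following the last tick.

Let $E(\rho)$ be the law of this pair for a single jump with law $\rho$ at tick $0$. At least $i$ hops precede the cut exactly when $t_i$ does. By the marginals of $\Theta_l$, the second term of (\ref{timed}) therefore contributes exactly $E(\rho_\pm)-E(\rho_0)$ to the law of the pair.

The side of the cut that contains tick $0$ has at least $r+1$ ticks. Under $U_l$, all hops fall on that side with probability at least $\eta$. So the contribution $E_0$ of the first term of (\ref{timed}) dominates $\eta E(\rho_0)$. The law of the pair is thus
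\[
\bigl[E_0-\eta E(\rho_0)\bigr]+\eta E(\nu_\pm),
\]
which is the stated description.

\emph{Adding up the blocks.} Reveal the schedule, the marks, the unmarked bursts and the sum of the marked jumps in each block. This can only increase the total variation distance. The remaining data are equivalent to independent observations of the form $\mathcal O$, one per block. The vector $a_i\in[0,1]^b$ lists the fraction of each exposure taken at or after the $i$th marked jump.

If $\sigma^2\geq\Delta$, then $|a_i-a_j|^2/\sigma^2\leq b/\sigma^2\leq4/w$. Otherwise $b=1$ and the shutter is a flash, so all the $a_i$ are equal. In both situations Lemma~\ref{lem:info} applies with $\beta=4/w$.

Let $n$ be the number of marked jumps in a block. It is dominated by one plus a Poisson variable of mean $w$, so $\av{n^2}\leq Cw^2$. The cycle durations are independent and have exponential moments, so Chernoff's bound gives $\Pr(n<cw)\leq Ce^{-cw}$. As $r\geq2$, the mean of the information bound for one block is at most
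\[
C\av{n^{2-r}\mathbf 1_{n\geq1}}+Cw^{-r}\av{n^2}\leq Cw^{2-r}.
\]

Information adds over the blocks, and the derivative of the probability of any event is at most the square root of the information. Integrate over $\theta\in[-\delta,\delta]$, and average over the schedule, the marks and the unmarked bursts. The total variation distance between the two tracks is at most
\[
\frac14+C\delta\bigl(Tw^{1-r}\bigr)^{1/2}.
\]
This is at most $1/2$ when $\delta^2\leq c\,m^{r-1}/T$. \hfill$\square$

\end{document}
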